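\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\begin{document}

\title{$\varepsilon$-Weakened Robustness Is PP-Complete: A Proof Without Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier is $\varepsilon$-weakened robust on a norm ball if it
misclassifies less than an $\varepsilon$ fraction of the ball. Huang et al.\
showed that deciding this property over a countable input space is
PP-complete. We give a shorter proof. For hardness, we do not simulate a
formula with neurons. The final $\arg\max$ of a classifier already computes a
conjunction, so one affine score per clause suffices. For membership, a single
identity replaces both uniform sampling from the ball and an estimate of the
distance to the threshold. The method also yields a stronger theorem: the
problem is PP-complete for classifiers with no hidden layer, for every fixed
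$\varepsilon$ and every input alphabet.
\end{abstract}

\keywords{neural network, robustness, PP-completeness, linear classifier}
\maketitle

\section{Introduction}
Local robustness requires a neural network to classify every point near a given
input correctly. When perturbations are random, a small failure rate may be
acceptable. Huang et al.~\cite{Huang} formalized this weaker requirement as
\textbf{$\varepsilon$-weakened robustness} ($\varepsilon$-robustness). Their
main theorem says that, over a countable input space, deciding it is
PP-complete.

Their hardness proof follows the usual pattern in network verification. It
builds logical gates from neurons and wires them into a network that evaluates
a formula. We observe that no such construction is needed. A point receives the
gold label when that label beats \emph{every} rival, and an assignment
satisfies a CNF formula when it satisfies \emph{every} clause. We therefore
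make each clause a rival label.

This note contributes the following.
\begin{itemize}
\item A reduction that consists of one affine map. It has no gadget, hidden
neuron or activation function (Sec.~\ref{sec:main}).
\item A membership proof that consists of one identity. It also avoids two gaps
in the original argument (Secs.~\ref{sec:limits} and~\ref{sec:main}).
\item An extension of hardness to every fixed $\varepsilon$ and every alphabet
(Sec.~\ref{sec:ext}). The reduction of~\cite{Huang} treats $\varepsilon=1/2$
and Boolean inputs.
\end{itemize}

\section{Preliminaries}
\subsection{Classifiers and $\varepsilon$-Robustness}
Inputs lie in a countable space $\mathbb D^n$ whose points a machine can write
down. Precisely, an \textbf{alphabet} is a fixed set
$\mathbb D\subseteq\mathbb Q$ with at least two elements such that
(1) membership in $\mathbb D$ is decidable in polynomial time, and
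(2) for rationals $a\le b$, the elements of $\mathbb D\cap[a,b]$ have bit
length polynomial in that of $a$ and $b$.
Bits, pixel values, any floating-point format, $\mathbb Z$ and the grids
$2^{-k}\mathbb Z$ are all alphabets. By (2), bounded subsets of $\mathbb D$ are
finite.

A network with rational parameters computes scores $o_0(x),\dots,o_m(x)$ and
predicts $F(x)=\arg\max_j o_j(x)$, with ties going to the smallest index. We
assume only that $F(x)$ can be computed in time polynomial in the sizes of the
network and of $x$, as is the case for ReLU networks. The classifier is
\textbf{affine} if every score is an affine function of $x$.

\begin{definition}[\cite{Huang}]
Take a classifier $F$, a point $x_*\in\mathbb D^n$, a gold label $l_*$, a
rational radius $r\ge0$, a norm index $p\in\{1,2,\infty\}$, and a number
$\varepsilon\in(0,1)$ given by a finite binary expansion. Put
\begin{align*}
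B&=B_p(x_*,r)=\{x\in\mathbb D^n:\|x-x_*\|_p\le r\},\\
G&=\{x\in B:F(x)=l_*\}.
\end{align*}
The \textbf{$\varepsilon$-robustness decision problem} asks whether
\begin{equation}\label{eq:rob}
|G|>(1-\varepsilon)|B|.
\end{equation}
\end{definition}

In~\cite{Huang} the expansion of $\varepsilon$ has fixed length. Our upper
bound allows any length, and our lower bounds use a constant $\varepsilon$.
That paper also defines robustness on $\mathbb R^n$ by volume, but the full
statement of its theorem, in its appendix, assumes a countable input space. We
likewise make no claim about volume.

\subsection{PP and Majority Satisfiability}
A language is in PP if some polynomial-time algorithm with fair coins accepts
with probability above $1/2$ exactly on its members. This is equivalent to
requiring error below $1/2$ on every input: if the algorithm tosses at most
$R\ge1$ coins, first reject outright with probability $2^{-R-1}$. All
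reductions are polynomial-time many-one reductions.

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula in $x_1,\dots,x_n$,
with no literal repeated within a clause. Write $\#\varphi$ for its number of
satisfying assignments. The only outside result we use is the classical one of
Gill and Simon \cite{Gill,Simon} (see \cite[Secs.~1 and 2]{AW}):
\begin{quote}
MAJSAT, the problem of deciding whether $\#\varphi>2^{n-1}$, is PP-complete. So
is the variant with $\ge$ in place of $>$.
\end{quote}
Let $c_j(x)$ be the sum of the literals of $C_j$, reading $\neg x_i$ as
$1-x_i$. This is an affine function, and on $\{0,1\}^n$ it counts the true
literals of $C_j$.

\section{Limitations of the Original Proof}\label{sec:limits}
The hardness argument of~\cite{Huang} pads the formula, builds a negation
gadget and a ReLU clause gadget, adds up the clause outputs, and compares the
sum with $m-1/2$. It thus uses a nonlinearity, which turns out to be irrelevant
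to the result.

The membership argument uses an algorithm that accepts with probability
\[
\tfrac12\bigl(|G|/|B|+\varepsilon-|\mathbb D|^{-n-1}\bigr).
\]
This needs $\mathbb D$ to be finite, and it has two gaps.

(1) The algorithm draws an exactly uniform point of $B$. A bounded number of
fair coins cannot do this unless $|B|$ is a power of two.

(2) The analysis assumes that \eqref{eq:rob} implies
$|G|/|B|\ge1-\varepsilon+|\mathbb D|^{-n}$. This can fail. If $n=1$,
$B=\mathbb D=\{0,1\}$, $|G|=1$ and $\varepsilon=5/8$, then \eqref{eq:rob}
holds, yet the acceptance probability is $7/16$.

Neither step occurs in the proof below.

\section{Computational Complexity}\label{sec:main}
\begin{theorem}\label{thm:main}
The $\varepsilon$-robustness decision problem is in PP over every alphabet. It
is PP-complete over every finite alphabet, even for affine classifiers and
$\varepsilon=1/2$.
\end{theorem}

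\begin{proof}
\emph{Membership.} Write coordinates in lowest terms and pad them, so that each
point of $B$ has exactly one code of a common polynomial length $L$. Draw $L$
random bits, and accept with probability
\[
\begin{cases}
(1+\varepsilon)/2&\text{if they encode a point of }G,\\
\varepsilon/2&\text{if they encode a point of }B\setminus G,\\
1/2&\text{otherwise.}
\end{cases}
\]
The case can be determined in polynomial time (for $p=2$, compare squares). If
$\varepsilon$ has $k$ binary digits, then $k+1$ coins realize each probability
exactly. Now
\[
\Pr[\text{accept}]-\frac12
=\frac{\varepsilon|G|-(1-\varepsilon)|B\setminus G|}{2^{L+1}}
=\frac{|G|-(1-\varepsilon)|B|}{2^{L+1}},
\]
which is positive exactly when \eqref{eq:rob} holds.

\emph{Hardness.} After an affine change of coordinates, the two smallest
elements of $\mathbb D$ are $0$ and $1$. Take $B=B_\infty(0,1)=\{0,1\}^n$.
Given $\varphi$, take the gold label $0$ and the scores
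\begin{equation}\label{eq:scores}
o_0(x)=\tfrac12,\qquad o_j(x)=1-c_j(x)\quad(1\le j\le m).
\end{equation}
The score $o_j(x)$ is $1$ if $x$ falsifies $C_j$, and is at most $0$ otherwise.
So label $0$ wins exactly when $x$ satisfies $\varphi$. For $\varepsilon=1/2$,
condition \eqref{eq:rob} therefore reads $\#\varphi>2^{n-1}$, which is MAJSAT.
\end{proof}

\begin{example}
The formula $(x_1\vee\neg x_2)\wedge(x_2\vee x_3)$ becomes the affine map
$(\tfrac12,\;x_2-x_1,\;1-x_2-x_3)$. Label $0$ wins at four of the eight points,
so the classifier is not $1/2$-robust.
\end{example}

For the instances \eqref{eq:scores}, conventional robustness is easy to decide,
since each $o_j$ can be maximized over the cube one coordinate at a time. Their
hardness comes entirely from counting.

\section{Extensions}\label{sec:ext}
\textbf{Two labels.} The reduction of~\cite{Huang} produces a ReLU network with
two labels. To recover this form, merge the rivals into the single score
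$\sum_{j\ge1}\max(0,o_j)$. The rival scores are integers on $B$, so this sum is
below $1/2$ exactly when they all are. Hence $G$ is unchanged.

\textbf{Label sets and other norms.} The membership proof applies verbatim when
$G=\{x\in B:F(x)\in\Omega\}$ for a set $\Omega$ of acceptable labels. Over
$\mathbb D=\{0,1\}$ the hardness proof works for each $p\in\{1,2,\infty\}$,
because $B_p(0,n)$ is the whole cube.

\textbf{Every tolerance and every alphabet.} Theorem~\ref{thm:main} covers all
the cases treated by the argument of~\cite{Huang}. Hardness also holds for each
infinite alphabet separately, and for arbitrarily small tolerances.

\begin{theorem}\label{thm:all}
Fix any alphabet and any $\varepsilon\in(0,1)$ with a finite binary expansion.
The $\varepsilon$-robustness decision problem is PP-complete, even for affine
classifiers and $p=\infty$.
\end{theorem}

The idea is to add a constant number of coordinates, read each point of the
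ball as an integer, and use one more rival label to admit exactly as many extra
points as the threshold requires. The appendix gives the full proof. It starts
equally well from either variant of MAJSAT, so our use of the strict variant in
Theorem~\ref{thm:main} is only a convenience.

\section{Related Work}
The closest work is~\cite{Huang}, which introduced the problem and the theorem
and also reduced from MAJSAT. Other relevant hardness proofs fall into three
groups.
(1) \emph{Clause gadgets.} Katz et al.~\cite{Katz} used ReLU gadgets to show
that verification is NP-hard. S\"alzer and Lange~\cite{SL} repaired that
argument and showed that one hidden layer suffices. Gadget constructions also
give \#P-hardness of quantitative verification \cite{Baluta,Marzari}, and they
remain in use in recent work \cite{Wurm,Bournez}.
(2) \emph{Circuit simulation.} ReLU networks can simulate Boolean circuits gate
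by gate \cite{Waeldchen,Barcelo}. This gives another route from MAJSAT, at the
cost of a simulation lemma.
(3) \emph{Knapsack problems.} Counting the inputs accepted by one perceptron is
\#P-complete~\cite{Barcelo}, and the related $K$th largest subset problem is
PP-complete under Turing reductions~\cite{HK}. These results rest on the
hardness of counting knapsack or subset-sum solutions, and they do not fix the
threshold $\varepsilon$.
The reduction \eqref{eq:scores} needs none of these three tools.

Our ingredients are classical. Writing a clause as a linear inequality is
Karp's reduction from satisfiability to 0--1 integer programming~\cite{Karp}.
It is well known that the decision regions of an affine classifier are
intersections of half-spaces, and Han et al.~\cite{Han} use this to study
robustness under Gaussian noise. Our contribution is to combine these two facts
so that the network construction disappears. We have not seen this proof, or
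Theorem~\ref{thm:all}, elsewhere.

In the membership proof, mixing the test with a coin of bias $\varepsilon$
comes from~\cite{Huang}, and we drop their correction term. Letting invalid
strings accept with probability $1/2$ is the standard cancellation used for gap
functions~\cite{FFK}. The appendix adapts the classical way of shifting a
counting threshold with a selector variable and an integer comparison (see
\cite[Sec.~1.2]{AW}), written here with the ``big-$M$'' constraints of integer
programming.

\section{Conclusion}
The PP-completeness of $\varepsilon$-robustness follows from one affine map and
one identity. Depth and activation functions play no part in it: the $\arg\max$
over the labels is enough to make the problem hard.

\appendix
\section{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Membership was shown in Theorem~\ref{thm:main}. Given $\varphi$ and an integer
$0\le K\le2^n$, we construct an instance that is $\varepsilon$-robust exactly
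when $\#\varphi>K$. The choices $K=2^{n-1}$ and $K=2^{n-1}-1$ give the two
variants of MAJSAT.

\emph{The ball.} Fix an integer $k$ with
$2^{-k}\le\min(\varepsilon,1-\varepsilon)$, and work in dimension $N=n+k$. Fix
$d\in\mathbb D$, and let $r$ be its distance to the nearest other element of
$\mathbb D$. Then $\mathbb D\cap[d-r,d+r]$ consists of $d$ and one or both of
$d\pm r$. After an affine change of coordinates, the $\ell_\infty$ ball of
radius $r$ about $(d,\dots,d)$ is therefore
\[
B=\{0,\dots,q-1\}^N,\qquad q\in\{2,3\}.
\]
Put $M=\lfloor(1-\varepsilon)q^N\rfloor$ and $t=M+q^n-K$. The choice of $k$
gives $q^n\le M\le q^N-q^n$. Since $0\le K\le q^n$, we get $q^n\le t\le q^N$.

\emph{The classifier.} Let
\[
v(x)=\sum_{i=1}^N q^{i-1}x_i,\qquad s(x)=\sum_{i=n+1}^N x_i.
\]
The map $v$ is a bijection from $B$ to $\{0,\dots,q^N-1\}$, and $s(x)=0$
exactly when $v(x)<q^n$. Give the gold label the score $1/2$, and give its
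rivals the affine scores
\begin{align}
&1-c_j(x)-(n+1)s(x)&&(1\le j\le m),\label{eq:a}\\
&x_i-1-s(x)&&(1\le i\le n),\label{eq:b}\\
&v(x)-t+1.\label{eq:c}
\end{align}
These can be written down in polynomial time. They are integers on $B$, so
$x\in G$ exactly when all of them are at most $0$.

\emph{The count.} There are two cases.
\begin{itemize}
\item Let $s(x)=0$. Then $v(x)<q^n\le t$, so \eqref{eq:c} is at most $0$. The
scores \eqref{eq:b} require $x_1,\dots,x_n$ to be Boolean, and the scores
\eqref{eq:a} then require them to satisfy $\varphi$. This case contributes
$\#\varphi$ points to $G$.
\item Let $s(x)\ge1$. Since $0\le x_i\le2$, we have $c_j(x)\ge-n$, so
\eqref{eq:a} and \eqref{eq:b} are at most $0$. This case contributes the points
with $q^n\le v(x)<t$, and there are $M-K$ of them.
\end{itemize}
Hence $|G|=M+\#\varphi-K$. An integer exceeds $(1-\varepsilon)q^N$ exactly when
it exceeds $M$. So \eqref{eq:rob} holds exactly when $\#\varphi>K$.
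\end{proof}

\end{document}
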